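# The Sparsity Threshold of Double-Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In double-sparse coding, each sample in $\mathbb R^n$ combines $k$ atoms of an unknown dictionary, and each atom has $r$ nonzero coefficients in a known basis. Nguyen, Wong and Hegde gave a provable algorithm for $r=O(\log n)$ and $k$ below $\sqrt n$, in a model whose nonzero code entries are pairwise independent. We show that, for $r\le\sqrt n$, the limit for such codes is $kr\asymp n$, and that in large dimension no fixed order of independence of the support moves this limit. First, for every $t$, we construct arbitrarily many nearly unrelated $r$-sparse orthonormal dictionaries that generate identical data at $kr=n$, with $t$-wise independent choices of atoms. At a constant multiple of this sparsity, every $t$ code entries can be made almost indistinguishable from independent ones. Second, we give a polynomial-time algorithm that succeeds from $\widetilde O(nr)$ noisy samples whenever $kr\le cn$, with no incoherence assumption. For orthonormal dictionaries and sign codes it reaches $kr=(1-o(1))n$. Finally, we find the exact identifiability threshold for sign codes with uniform pair marginals.

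## 1 Introduction

### 1.1 Motivation

Sparse coding asks for a dictionary of $m$ atoms in $\mathbb R^n$ such that each data sample is a combination of only $k$ atoms. A general dictionary takes $mn$ numbers to store. The *double-sparse* model of Rubinstein et al. (2010) lowers this cost by allowing each atom at most $r$ nonzero coefficients in a known basis.

Nguyen, Wong and Hegde (2017), henceforth NWH, gave the first efficient algorithm with guarantees for this model. Their assumptions on the codes descend from Arora et al. (2015). An atom is used with probability $\Theta(k/m)$, a pair of atoms with probability $\Theta(k^2/m^2)$, and the nonzero coefficients are pairwise independent given the support. Their work raises two questions.

1. ***How large can the two sparsities be?*** The main theorem of NWH needs $r=O(\log n)$ and $k=O(\sqrt n/\log n)$. For orthonormal dictionaries they allow larger $r$, but need $k^2r=O(n/\log^2n)$. They suggest that stronger incoherence is the way to widen the range.

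2. ***Does a more random support help?*** Pair probabilities say little about a random set. One might expect any obstruction to vanish once the support looks random on larger groups of atoms, as in the bounded $t$-wise moment model of Arora, Ge and Moitra (2014).

### 1.2 Our Contributions

We show that the product $kr$ answers the first question, and that the answer to the second is no, for every fixed $t$.

1. We construct any number of $r$-sparse orthonormal dictionaries that generate the same data at $kr=n$. Each set $T$ of at most $t$ atoms is used with probability at most $(k/n)^{|T|}$. Even from infinitely many samples, no estimator finds an atom noticeably better than by guessing a coordinate vector.

2. At $kr=O_{t,\delta}(n)$, the same holds for codes that are locally almost ideal. Every pattern of zeros and signs on every $t$ coordinates has its i.i.d. probability, up to a factor $1\pm\delta$.

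3. We give a matching polynomial-time algorithm that needs only pairwise assumptions. It handles overcomplete dictionaries and noise whenever $kr\le cn$, and keeps the $\widetilde O(mr)$ sample complexity of NWH. At $r=\log n$ it raises the admissible $k$ from $\sqrt n/\log n$ to order $n/\log n$. For orthonormal dictionaries and sign codes, any $c<1$ works once $r$ is large.

4. For orthonormal dictionaries and sign codes with uniform pair marginals, we prove identifiability when $(k-1)(r+1)<n-1$, and give counterexamples at equality.

| Reference | Dictionary | Codes | Result |
|---|---|---|---|
| Arora, Ge and Moitra (2014) | incoherent | bounded $t$-wise moments, independent values | $k\le n^{1/2-\Omega(1)}$ |
| Arora et al. (2015) | incoherent | pairwise | $k\lesssim\sqrt n/\log n$ |
| Barak et al. (2015), Ma et al. (2016) | bounded norm | higher mixed moments vanish exactly | $k\le cn$ |
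| Murray and Tanner (2020) | random sparse binary | uniform support, generic values, no noise | $k\le cn$ |
| Novikov and White (2022) | restricted isometry | uniform support, independent values | $k\le n/\mathrm{polylog}\,n$ |
| NWH | incoherent, $r=O(\log n)$ | pairwise | $k\lesssim\sqrt n/\log n$ |
| This paper | $r$-sparse | pairwise | $kr\le cn$ |
| This paper | $r$-sparse orthonormal | bounded $t$-wise moments, pairwise values | impossible at $kr=n$ |

*Table 1: Sparsity ranges for dictionary learning with $m=O(n)$.*

The closest earlier lower bound that we know is Proposition 4.8 of Awasthi and Vijayaraghavan (2018). It uses groups of four atoms to show that arbitrary support distributions can destroy identifiability. It gives no threshold in $k$ and $r$, and no higher-order independence.

**Scope.** NWH also describe the support as uniformly drawn, and some of their proofs use more than pairwise independence. Our algorithm covers these stronger readings too. Our lower bounds take pairwise independence as stated, and their supports are uniform only to a fixed order. They do not apply to exactly uniform supports or to fully independent values. The pairwise examples exist from $n=r^2$ on, but for general $t$ our bound on the dimension is a tower of exponentials.

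### 1.3 Techniques

Partition the coordinates into blocks of size $r$ and place a Hadamard basis on each block. If a Boolean function $P$ is affine on every block, then $(-1)^P$ uses one atom per block. If $P$ is affine on the blocks of several partitions, the same vector is sparse in several dictionaries. Such functions form a Tanner code (Tanner, 1981).

We need a random codeword to choose its atoms $t$-wise independently. For large $r$ the local constraints outnumber the coordinates, so counting dimensions does not even give a nonconstant codeword. Instead we alternate two steps. If blocks are far apart in a suitable Hamming distance, then products of affine functions supply independent codewords. If the codewords are independent, then a cover of the block structure has blocks that are still farther apart. Each round gains one order of independence. The covering step is inspired by the homology covers of Arzhantseva et al. (2012) and Ostrovskii (2012).

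The algorithm starts by guessing a constant number of coordinates of an atom, a form of the limited enumeration of Arora, Bhaskara, Ge and Ma (2014). Among the samples that correlate with the guess, those using the atom form a small, concentrated minority. This is a list-decoding problem (Charikar et al., 2017), which we solve by adapting the SIFT filter of Diakonikolas et al. (2021). A third-moment inequality then lets us discard false candidates, and it is here that the constant in $kr<n$ appears.

### 1.4 Paper Organization

Section 2 gives the model and informal statements. Section 3 builds the indistinguishable dictionaries. Sections 4 and 5 present the two stages of the algorithm, and Section 6 concludes. The longer proofs and the exact threshold are in the appendices.

## 2 Setup and Main Results

### 2.1 Notation

We write $a_i$ for the $i$-th column of $A$, and $u_S$ for the restriction of a vector $u$ to a set $S$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm{dist}(u,v)=\min\|u\pm v\|$. "With high probability" (w.h.p.) means with probability $1-n^{-\omega(1)}$. Running times refer to real arithmetic with exact eigendecompositions.

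### 2.2 Model

Like NWH, we take the known basis to be orthonormal and rotate it to the identity. We observe independent copies of
$$y=Ax+\varepsilon,\qquad A\in\mathbb R^{n\times m}.$$
Let $S=\mathrm{supp}(x)$ and $\theta=k/m$. Fix known constants $K\ge2$ and $C\in(0,1]$.

- **A1** $m\ge n$ and $\|A\|\le K$.
- **A2** The columns of $A$ are unit vectors with at most $r$ nonzero entries. The rows have at most $Kr$ nonzero entries.
- **B1** $|S|\le k$, $\ \theta/K\le\mathbb P[i\in S]\le K\theta$, and $\mathbb P[j\in S\mid i\in S]\le K\theta$ for $i\ne j$.
- **B2** Given $S$, the entries of $x_S$ are pairwise independent, with mean $0$, variance $1$ and $\mathbb E[e^{x_i^2/K^2}\mid S]\le2$.
- **B3** $|x_i|\ge C$ for $i\in S$.
- **B4** $\varepsilon\sim N(0,\sigma^2I)$ is independent of $x$, and $\sigma^2\le K\theta$.

Note that $m=\|A\|_F^2\le K^2n$. The row bound in A2 follows from A1 and the NWH assumption that nonzero entries have size $\Omega(r^{-1/2})$. Assumption B4 allows $k$ times their noise variance.

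**Definition 1 (Sign model).** The *sign model* is the special case in which $A$ is orthogonal with at most $r$ nonzero entries in each row and column, $x\in\{0,\pm1\}^n$, $\mathbb P[i\in S]=\theta$ and $\mathbb P[j\in S\mid i\in S]\le\theta$. Here we take $K=2$ and $C=1$.

The synthetic data in the experiments of NWH follow the sign model. Our main results are as follows.

**Theorem 1 (Lower bound, informal).** *For every fixed $t$, the dictionary in the sign model is not identifiable at $kr=n$, even if every set $T$ of at most $t$ atoms satisfies $\mathbb P[T\subseteq S]\le\theta^{|T|}$.*

**Theorem 2 (Upper bound, informal).** *The atoms can be learned in polynomial time from $\widetilde O(mr)$ samples if $kr\le cn$. In the sign model, $kr\le(1-\zeta)n$ suffices for any fixed $\zeta>0$ and large $r$.*

## 3 Indistinguishable Dictionaries

**Theorem 3.** *Let $r\ge2$ be a power of two, let $D,t\ge2$, and let $0<\delta\le1/2$. There is an $n_0$ such that the following holds for every multiple $n$ of $n_0$. There are orthogonal $n\times n$ matrices $A^{(1)},\dots,A^{(D)}$ with entries in $\{0,\pm r^{-1/2}\}$, and atoms of different matrices have inner product at most $1/r$ in absolute value.*

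*For each $k$ below there is a single random vector $y$ such that, for every $s$, the code $x=A^{(s)T}y$ has exactly $k$ nonzero entries, all $\pm1$, satisfies B2, and has the stated property.*

*(a) Let $k=n/r$. The atoms are divided into $k$ groups of size $r$, and $S$ contains one uniformly random atom from each group. The choices in any $t$ groups are independent.*

*(b) Let $k=\lambda n/r$, where $\lambda$ is a power of two with $2^tt^2/\delta\le\lambda\le r/2$. For every set $T$ of at most $t$ atoms and every $\xi\in\{0,\pm1\}^T$ with $a$ nonzero entries,*
$$1-\delta\le\frac{\mathbb P[x_T=\xi]}{(\theta/2)^a(1-\theta)^{|T|-a}}\le1+\delta .$$

*For part (a) alone with $t=2$, one may take $n_0=r^D$.*

Part (b) is false for $\delta=0$ and $t\ge4$. Exact independence would give $\mathbb E\langle u,x\rangle^4=\theta(1-3\theta)\|u\|_4^4+3\theta^2$ for unit $u$, which determines the atoms when $\theta\ne1/3$. Theorem 3 shows that this classical argument does not survive a small constant relative error.

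**Corollary 1.** *Consider any estimator that returns a unit vector $\hat v$ from any number of samples, with or without noise. For some $s$,*
$$\mathbb E\max_i\langle\hat v,a_i^{(s)}\rangle^2\le1/r+1/D .$$
*Every coordinate vector already achieves $1/r$.*

*Proof.* The law of $\hat v$ does not depend on $s$. Pick the best atom from each dictionary. Their Gram matrix has norm at most $1+(D-1)/r$, and this bounds the sum of their squared inner products with $\hat v$. Average over $s$. ∎

### 3.1 Blocks and Words

Let $F=\mathbb F_2^d$, where $r=2^d$.

**Definition 2 (Block system).** A *block system* is a finite set $E$ with $D$ partitions $\mathcal B_1,\dots,\mathcal B_D$ into *blocks* of size $r$, where blocks of different partitions share at most one point. Each block $b$ has a *color* $c(b)$, and each color $c$ has a map $z_c:E\to F$. On a block $b$, the map $z_{c(b)}$ is a bijection onto $F$, and every other $z_c$ takes a constant value $z_c(b)$.

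The system has *spread* $\Delta$ if any two blocks $b\ne b'$ of the same color satisfy $z_c(b)\ne z_c(b')$ for at least $\Delta$ other colors $c$.

The partition $\mathcal B_s$ defines an orthonormal basis $A^{(s)}$ of $\mathbb R^E$, with atoms
$$a_{b,f}(e)=r^{-1/2}(-1)^{f\cdot z_{c(b)}(e)}\,\mathbf 1[e\in b],\qquad b\in\mathcal B_s,\ f\in F.$$
Atoms from different partitions overlap in at most one coordinate, so their inner product is $0$ or $\pm1/r$.

A *word* is a function $P:E\to\mathbb F_2$ that has the form $\phi_b(P)\cdot z_{c(b)}+\psi_b(P)$ on each block $b$. We call $\phi_b(P)\in F$ its *frequency* on $b$. Words form a vector space, and for every $s$,
$$r^{-1/2}(-1)^P=\sum_{b\in\mathcal B_s}(-1)^{\psi_b(P)}\,a_{b,\phi_b(P)}.\tag{1}$$

The system is *separated* if, for every $s$ and all $b\ne b'$ in $\mathcal B_s$, some word is constant on each block of $\mathcal B_s$ and takes different values on $b$ and $b'$. Spread will make the supports independent, and separation will give B2.

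The first example is the *grid* $E=F^D$. Here $\mathcal B_s$ consists of the lines in direction $s$, these lines have color $s$, and $z_s$ is the $s$-th coordinate. The grid has spread $1$, and the words $f\cdot z_c$ show that it is separated.

For part (b) we will restrict the frequencies. Given subspaces $V_c\subseteq F$, let $\mathcal W_V$ be the space of words with $\phi_b\in V_{c(b)}$ for all $b$. A color $c$ *distinguishes* two blocks $b,b'$ of another color if $f\cdot z_c(b)\ne f\cdot z_c(b')$ for some $f\in V_c$.

**Lemma 1 (Interpolation).** *Let $\mathcal T$ be a set of at most $t$ blocks, from any partitions. Suppose that any two of them with the same color are distinguished by at least $t-1$ colors. Then the frequency map $\mathcal W_V\to\prod_{b\in\mathcal T}V_{c(b)}$ is onto. In particular, under spread $\Delta$, the frequencies of a word can be prescribed arbitrarily on any $\Delta+1$ blocks.*

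*Proof.* Fix $b\in\mathcal T$ of color $c$, and fix $f\in V_c$. Let $b_1,\dots,b_q$ be the other blocks of color $c$ in $\mathcal T$. Choose distinct colors $c_1,\dots,c_q$, none of them the color of a block of $\mathcal T$, such that $c_l$ distinguishes $b$ from $b_l$. This can be done greedily, because each of the at most $t-2$ blocks of $\mathcal T\setminus\{b,b_l\}$ excludes at most one choice for $c_l$.

Choose $f_l\in V_{c_l}$ and $\beta_l\in\mathbb F_2$ so that $f_l\cdot z_{c_l}+\beta_l$ equals $1$ on $b$ and $0$ on $b_l$. Set
$$P=(f\cdot z_c)\prod_{l=1}^q(f_l\cdot z_{c_l}+\beta_l).$$
On any block at most one factor is nonconstant, so $P\in\mathcal W_V$. It has frequency $f$ on $b$, vanishes on each $b_l$, and is constant on the remaining blocks of $\mathcal T$. Sums of such words give every frequency pattern. For the last claim, take $V_c=F$. ∎

### 3.2 Lifting

The next lemma converts independence back into spread, with a gain of one.

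**Lemma 2 (Lifting).** *If $E$ is a separated system with spread $\Delta\ge1$, then there is a separated system $E'$ with spread $\Delta+1$ and $|E'|\le|E|\,r^{D|E|/r}$.*

*Proof.* Let $\mathcal B$ be the set of all blocks of $E$, and fix $e_0\in E$. Define
$$E'=\Big\{(e,h)\in E\times F^{\mathcal B}:\ P(e)+P(e_0)=\sum_{b\in\mathcal B}\phi_b(P)\cdot h_b\ \text{ for every word }P\Big\}.$$
This set contains $(e_0,0)$.

*Blocks.* Let $(e,h)\in E'$ and let $b$ be a block containing $e$. For $e'\in b$, replace $e$ by $e'$ and add $z_{c(b)}(e)+z_{c(b)}(e')$ to $h_b$. Both sides of each defining equation change by the same amount, so the new point lies in $E'$. The $r$ points obtained in this way form a block *above* $b$.

For each $s$, the blocks above members of $\mathcal B_s$ partition $E'$. A block above $b$ projects bijectively onto $b$, so blocks of different partitions share at most one point. Give each block above $b$ the color $b$, and let the map of this color be $(e,h)\mapsto h_b$. This makes $E'$ a block system. Every word of $E$ pulls back to a word of $E'$ with the same frequencies.

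*Spread.* Take two distinct blocks above $b$, and their points $(e,h)$ and $(e,h')$ over one $e\in b$. Then $g=h+h'$ is nonzero, and $\sum_{b'}\phi_{b'}(P)\cdot g_{b'}=0$ for every word $P$. If $g$ had at most $\Delta+1$ nonzero coordinates, Lemma 1 would give a word for which this sum is $1$. So $g$ has at least $\Delta+2$ nonzero coordinates, and at least $\Delta+1$ of them are different from $b$.

*Separation.* Take two distinct blocks in the $s$-th partition of $E'$. If they lie above different blocks, pull back a separating word of $E$. Otherwise they lie above the same $b$. By the spread, some function $f\cdot h_{b'}$ with $b'\ne b$ takes different values on them. If $b'\notin\mathcal B_s$, this function is the required word.

If $b'\in\mathcal B_s$, choose a word $Q$ of $E$ that is constant on each block of $\mathcal B_s$, with value $1$ on $b$ and $0$ on $b'$. Consider the product $Q(e)\,(f\cdot h_{b'})$. It vanishes on the blocks above $b'$, and on every other block it is a constant multiple of the pullback of $Q$. Hence it is a word that is constant on each block of the $s$-th partition. It agrees with $f\cdot h_{b'}$ on our two blocks, so it separates them. ∎

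### 3.3 The Hard Distribution

Lift the grid $\Delta-1$ times, and let $n_0$ be the size of the result. A disjoint union of copies, with disjoint color sets, is again separated with spread $\Delta$. So such a system exists for every multiple $n$ of $n_0$.

Let $\lambda\le r/2$ be a power of two, possibly $1$. Sample $y$ as follows.

1. Independently for each color $c$, choose a uniformly random subspace $V_c\subseteq F$ of size $r/\lambda$. Let $\alpha_{1,c},\dots,\alpha_{\lambda,c}$ represent its cosets.
2. Independently choose a uniform word $P_0$ and uniform elements $Q_1,\dots,Q_\lambda$ of $\mathcal W_V$.
3. Put $P_j=P_0+Q_j+\sum_c\alpha_{j,c}\cdot z_c$, and output $y=r^{-1/2}\sum_{j=1}^\lambda(-1)^{P_j}$.

On a block of color $c$, the frequencies of $P_1,\dots,P_\lambda$ lie in distinct cosets of $V_c$. By (1), the code of $y$ in each dictionary has exactly $\lambda$ nonzero entries per block, all $\pm1$. Thus $\theta=\lambda/r$.

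**Lemma 3.** *In each dictionary $A^{(s)}$, the nonzero entries of the code are pairwise independent uniform signs, given the entire support.*

*Proof.* Condition on $V$ and on the frequencies of $P_0,Q_1,\dots,Q_\lambda$ on all blocks of $\mathcal B_s$. These determine $S$, and which $P_j$ produces each nonzero entry. Three operations preserve the conditional law:

- Adding $1$ to $P_0$ flips every sign.
- Adding a separating word to $P_0$ flips exactly one of two given entries in different blocks.
- Adding $1$ to a suitable $Q_j$ flips exactly one of two given entries in the same block.

Hence $\mathbb E[x_i\mid S]=\mathbb E[x_ix_{i'}\mid S]=0$ for $i\ne i'$ in $S$. For signs, this is the claim. ∎

**Lemma 4.** *Suppose that $\lambda\ge2^tt^2/\delta$, $\Delta\ge2t$ and $2^{3t-\Delta}t^2\Delta^t\le\delta$. Then the inequalities of Theorem 3(b) hold.*

The proof is in Appendix A.

*Proof of Theorem 3.* Choose $\Delta$ as in Lemma 4. Lemma 3 gives B2, and Lemma 4 gives (b). For (a), take $\lambda=1$, so that $P_1$ is a uniform word. By Lemma 1, its frequencies on any $t$ blocks are independent and uniform. This needs only $\Delta\ge t-1$, so the grid suffices for $t=2$. ∎

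## 4 Stage 1: Candidates

We now show that the obstruction of Section 3 is the only one.

**Theorem 4.** *Assume A1–A2 and B1–B4, and suppose that either*

*(i) $kr\le cn$, or*

*(ii) the data follow the sign model and $kr\le(1-\zeta)n$.*

*Let $\theta\le\nu\le\min(c,1/r)$. Given two batches of $p=\lceil(m/\nu)\log^4n\rceil$ samples, Algorithms 1 and 2 run in polynomial time and w.h.p. return a list of $r$-sparse unit vectors with the following property. Every atom is within distance $O(\sqrt\nu)$ of a listed vector, and every listed vector is within distance $O(\sqrt\nu)$ of an atom. The constant $c>0$ and the implied constants depend only on $K$, $C$ and $\zeta$.*

The range for $\nu$ is nonempty in case (i), and in case (ii) once $r\ge1/c$. The largest $\nu$ gives $p=\widetilde O(mr)$. The smallest gives error $O(\sqrt{k/n})$, which is the final accuracy stated by NWH.

Suppose that distinct atoms are more than $4\rho$ apart, where $\rho$ is the error bound. Then a maximal sublist with pairwise distances above $2\rho$ has exactly one vector per atom. Coherence at most $1/2$ is enough for this.

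Set $B=12K^4$. Let $\theta_0=\theta/K$ and $\kappa=1/8$ in case (i), and $\theta_0=\theta$ and $\kappa=\zeta/14$ in case (ii). The constant $c$ is chosen last, small enough for every step below.

Write $w_i=y-x_ia_i$. For a batch, $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ denote empirical averages, and $I_i$ is the set of samples that use atom $i$.

**Lemma 5.** *W.h.p., both batches satisfy the following for all $i$:*
$$\widehat{\mathbb E}[yy^T]\preceq B\theta I,\qquad\widehat{\mathbb E}[x_i^2]\le B\theta,\qquad\widehat{\mathbb P}[i\in S]\ge(1-\kappa)\theta_0,\tag{2}$$
$$\widehat{\mathbb E}\big[\mathbf 1_{i\in S}\,w_iw_i^T\big]\preceq B\theta\nu I.\tag{3}$$

The proof is in Appendix D, and from now on we assume (2) and (3). Since $x_ia_i=y-w_i$, any weights $0\le\omega_j\le1/p$ and any unit vector $z$ satisfy
$$C^2\langle z,a_i\rangle^2\sum_{j\in I_i}\omega_j\le2\sum_j\omega_j\langle z,y^{(j)}\rangle^2+2B\theta\nu.\tag{4}$$

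Let $C_1$ be the constant of Lemma 6 below, and let $\ell=\lceil2C_1^2\rceil$. A *probe* is the normalization of a nonzero integer vector with at most $\ell$ nonzero entries, each of magnitude at most $\ell$.

> **Algorithm 1: Filtered Reweighting** (first batch)
>
> **Expand**$(v,\gamma)$:
> 1. Set $\alpha=C^2\gamma^2\theta_0/(32B\theta)$ and $\Lambda=B\theta\nu/\alpha$. Set $\omega_j=1/p$ if $|\langle v,y^{(j)}\rangle|\ge C\gamma/2$, and $\omega_j=0$ otherwise.
> 2. Let $M=\sum_j\omega_jy^{(j)}y^{(j)T}$. Let $U$ be the span of its eigenvectors with eigenvalue above $\Lambda$.
> 3. If $\dim U>1/\alpha$, let $G$ equal $M^{-1}$ on $U$ and zero on $U^\perp$, and let $\tau_j=y^{(j)T}Gy^{(j)}$. Multiply each $\omega_j$ by $1-\tau_j/\max_{l:\omega_l>0}\tau_l$, and return to step 2.
> 4. Project all $p$ samples onto $U$, and return the nonzero projections, normalized.
>
> **Main:** Run Expand$(v,C_1\sqrt\nu)$ on every probe $v$. Run Expand$(z,1/2)$ on every output $z$. Keep the $r$ largest entries in magnitude of each resulting vector, and normalize. These vectors are the *candidates*.

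Expand turns a weak correlation with an atom into a good approximation.

**Lemma 6.** *There is a constant $C_1=C_1(K,C)$ such that, if $v$ is a unit vector and $|\langle v,a_i\rangle|\ge\gamma\ge C_1\sqrt\nu$, then Expand$(v,\gamma)$ returns a vector within distance $C_1\sqrt\nu/\gamma$ of $a_i$.*

The proof is in Appendix B.

**Lemma 7.** *Algorithm 1 runs in polynomial time, and every atom is within distance $8C_1\sqrt\nu$ of a candidate.*

*Proof.* There are $O(n^\ell)$ probes, and each pass through step 3 sets a positive weight to zero. This gives the running time.

Let $g$ be the restriction of $a_i$ to its $\ell$ largest entries, so that $\|g\|^2\ge\min(1,\ell/r)$. Rounding $\ell g/\|g\|$ to integers moves it by at most $\sqrt\ell/2\le\ell/2$, and so turns it by at most $30^\circ$. The resulting probe $v$ is supported within the support of $g$. Hence
$$\langle v,a_i\rangle^2\ge\tfrac34\min(1,\ell/r)\ge C_1^2\nu.$$
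By Lemma 6, the first round returns a unit vector $z$ within distance $1$ of $a_i$, so $|\langle z,a_i\rangle|\ge1/2$. The second round then returns a vector within distance $2C_1\sqrt\nu$. Truncation and normalization each at most double the error. ∎

## 5 Stage 2: Certification

The list of candidates may contain vectors that are far from every atom. We keep a candidate if enough samples correlate with it while having small variance in every orthogonal direction. Let $\Gamma=2B(1+64C_1^2)$.

> **Algorithm 2: Certification** (second batch)
>
> For each candidate $v$, let $\Pi=I-vv^T$. Maximize $\sum_j\omega_j$ subject to
> - $0\le\omega_j\le1/p$,
> - $\omega_j=0$ unless $|\langle v,y^{(j)}\rangle|\ge(1-\kappa)C$,
> - $\sum_j\omega_j\,\Pi y^{(j)}y^{(j)T}\Pi\preceq\Gamma\theta\nu I$.
>
> Solve this semidefinite program to additive error $\kappa\theta_0$. Keep $v$ if the computed value is at least $(1-3\kappa)\theta_0$.

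The danger is that many weakly correlated atoms add up to imitate $v$, as they do in Section 3. The next inequality limits how often this can happen.

**Lemma 8 (Third moment).** *Suppose that $\mathbb P[i\in S]\le\theta_1$ and $\mathbb P[j\in S\mid i\in S]\le\theta_1$ for $i\ne j$. Let $\xi$ be a random vector supported in $S$, with $\|\xi\|_\infty\le L$ and $\mathbb E[\xi\xi^T\mid S]\preceq I$. Then for every $u$,*
$$\mathbb E|\langle u,\xi\rangle|^3\le L\theta_1\|u\|^2\big(\|u\|_\infty+\theta_1\|u\|_1\big).$$

*Proof.* Bound one factor $|\langle u,\xi\rangle|$ by $L\|u_S\|_1$, and average the other two given $S$. This gives the bound
$$L\,\mathbb E\big[\|u_S\|_1\|u_S\|^2\big]=L\sum_iu_i^2\,\mathbb P[i\in S]\Big(|u_i|+\sum_{j\ne i}|u_j|\,\mathbb P[j\in S\mid i\in S]\Big),$$
and the claim follows. ∎

When $v$ is an $r$-sparse unit vector, $u=A^Tv$ has $O(r^2)$ nonzero entries. So $\theta\|u\|_1=O(kr/n)$, which is the source of the threshold.

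For $\eta>0$, call atom $i$ *heavy* for $v$ if $|\langle v,a_i\rangle|>\eta$. A *false alarm* is a sample that uses no heavy atom but has $|\langle v,y\rangle|\ge(1-\kappa)C$.

**Lemma 9.** *There is a constant $\eta>0$ such that, for every $r$-sparse unit vector $v$, a false alarm has probability at most $(1-6\kappa)\theta_0$.*

The proof is in Appendix C.

*Proof of Theorem 4.* We first show that accurate candidates are kept. Let $\mathrm{dist}(v,a_i)\le8C_1\sqrt\nu$, so that $|\langle v,a_i\rangle|\ge1-\kappa/2$. Put weight $1/p$ on the samples of $I_i$ with $|\langle v,w_i\rangle|\le\kappa C/2$. These samples satisfy the second constraint. By (2), (3) and Markov's inequality, their total weight is at least
$$(1-\kappa)\theta_0-\frac{4B\theta\nu}{\kappa^2C^2}\ge(1-2\kappa)\theta_0.$$
For a unit vector $z\perp v$ we have $\langle z,y\rangle^2\le128C_1^2\nu x_i^2+2\langle z,w_i\rangle^2$. So (2) and (3) give the third constraint, and $v$ is kept. By Lemma 7, every atom is near a kept vector.

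Next we show that kept candidates are accurate. There are polynomially many candidates, and they are independent of the second batch. Also $p\theta\ge\log^4n$. By Lemma 9 and a Chernoff bound, w.h.p. every candidate has false alarms on at most a fraction $(1-5\kappa)\theta_0$ of the batch.

A kept vector $v$ has feasible weights of total at least $(1-4\kappa)\theta_0$. So weight at least $\kappa\theta_0$ lies on samples that use a heavy atom. Since $\|A^Tv\|\le K$, there are at most $K^2/\eta^2$ heavy atoms. Hence some $I_i$ has weight at least $\kappa\theta_0\eta^2/K^2$. If $\Pi a_i\ne0$, apply (4) with $z=\Pi a_i/\|\Pi a_i\|$ to get
$$\|\Pi a_i\|^2\le\frac{2(\Gamma+B)K^2\,\theta\nu}{C^2\kappa\eta^2\theta_0}=O(\nu).$$
Finally, $\mathrm{dist}(v,a_i)\le\sqrt2\,\|\Pi a_i\|$. ∎

## 6 Conclusion

With pairwise independent coefficients, the guarantees of NWH extend to $kr\le cn$ at the same sample complexity and without incoherence. They cannot extend to $kr=n$ under any fixed number of moment bounds on the support. Even requiring all $t$-wise marginals of the code to be nearly ideal changes the threshold by only a constant factor.

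Three questions remain. First, our $t$-wise examples need very large $n$, and we do not know whether higher-order independence helps when $r$ is a power of $n$. Second, we do not know the best dependence of $\lambda$ on $t$ and $\delta$. Third, our algorithm is much slower than that of NWH, and it would be useful to reach the threshold with a fast or neurally plausible method.

## Appendix A. Analysis of the Hard Distribution

*Proof of Lemma 4.* Fix a set $T$ of at most $t$ atoms of one dictionary. Given $V$ and $P_0$, define the *label* of an atom $(b,f)$ as the unique $j$ with
$$f\in\phi_b(P_0)+\alpha_{j,c(b)}+V_{c(b)}.$$
The code entry of this atom then depends only on $Q_j$. It is nonzero exactly when $\phi_b(Q_j)$ equals one specified element of $V_{c(b)}$, a set of size $1/\theta$. We define two events, both determined by $V$ and $P_0$.

Let $\mathcal G_1$ be the event that the atoms of $T$ have distinct labels. Two atoms $(b,f)$ and $(b,f')$ share a label with probability $\mathbb P[f+f'\in V_{c(b)}]\le1/\lambda$. Two atoms in different blocks do so with probability $1/\lambda$, since the frequencies of $P_0$ on two blocks are independent and uniform by Lemma 1. Hence
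$$\mathbb P[\mathcal G_1^c]\le\frac{t^2}{2\lambda}\le2^{-t-1}\delta.$$
On $\mathcal G_1$, the entries of $x_T$ depend on different $Q_j$ and are conditionally independent. Each equals $1$ and $-1$ with probability $\theta/2$, because $\mathcal W_V$ contains the constants and all $f\cdot z_c$ with $f\in V_c$.

Let $\mathcal G_2$ be the event that the blocks of $T$ satisfy the hypothesis of Lemma 1. For two blocks of the same color, fix $\Delta$ colors on which they differ. A color $c$ fails to distinguish them when a fixed nonzero vector lies in $V_c^\perp$. This has probability $(\lambda-1)/(r-1)\le\theta$, independently over colors. If the pair violates the hypothesis, at least $\Delta-t$ of these colors fail. Since $\theta\le1/2$,
$$\mathbb P[\mathcal G_2^c]\le\frac{t^2}2\binom\Delta t\theta^{\Delta-t}\le\frac{t^2}2\Delta^t2^{2t-\Delta}\theta^t\le2^{-t-1}\delta\,\theta^t.$$
On $\mathcal G_2$, any $a$ given atoms of $T$ are all active with conditional probability at most $\theta^a$. Indeed, this probability is zero if two of them share both block and label. Otherwise it is $\theta^a$, by Lemma 1 and the independence of the $Q_j$.

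Let $\pi=(\theta/2)^a(1-\theta)^{|T|-a}$, and note that $\theta^t\le\theta^a\le2^t\pi$. Then
$$(1-\delta)\pi\le\mathbb P[\mathcal G_1]\,\pi\le\mathbb P[x_T=\xi]\le\pi+\mathbb P[\mathcal G_1^c]\,\theta^a+\mathbb P[\mathcal G_2^c]\le(1+\delta)\pi.\qquad∎$$

## Appendix B. Analysis of the Filter

*Proof of Lemma 6.* By (2) and Markov's inequality, the initial total weight is at most $4B\theta/(C\gamma)^2=\theta_0/(8\alpha)$. A sample of $I_i$ that starts with weight zero has $|\langle v,w_i\rangle|>C\gamma/2$. By (3), such samples form at most a fraction $4B\theta\nu/(C\gamma)^2$ of the batch. So for large $C_1$, the initial weight of $I_i$ is at least $\theta_0/2$.

Consider one pass through step 3, and let $q=\dim U>1/\alpha$. The weight removed from sample $j$ is proportional to $\omega_j\tau_j$, and $\sum_j\omega_j\tau_j=\mathrm{tr}(GM)=q$. The same sum over $I_i$ is the trace of
$$N=G^{1/2}\Big(\sum_{j\in I_i}\omega_jy^{(j)}y^{(j)T}\Big)G^{1/2},$$
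viewed as an operator on $U$. We have $N\preceq I$. If $z\in U$ and $G^{1/2}z\perp a_i$, then (3) gives
$$z^TNz\le B\theta\nu\,\|G^{1/2}z\|^2\le\frac{B\theta\nu}\Lambda\|z\|^2=\alpha\|z\|^2.$$
Such $z$ form a subspace of codimension at most one in $U$. Hence $\mathrm{tr}\,N\le1+\alpha q\le2\alpha q$.

So at most a fraction $2\alpha$ of all removed weight comes from $I_i$. The total loss from $I_i$ is at most $\theta_0/4$, and $I_i$ ends with weight at least $\theta_0/4$.

Let $\Pi_U$ be the projection onto the final $U$. Applying (4) to unit vectors in $U^\perp$ gives
$$\|a_i-\Pi_Ua_i\|^2\le\frac{8(\Lambda+B\theta\nu)}{C^2\theta_0}=O(\nu/\gamma^2).$$
Since $\dim U\le1/\alpha$, (3) gives $\widehat{\mathbb E}[\mathbf 1_{i\in S}\|\Pi_Uw_i\|^2]\le B\theta\nu/\alpha$. By (2), some sample of $I_i$ therefore has $\|\Pi_Uw_i\|^2=O(\nu/\gamma^2)$. The implied constants depend only on $K$ and $C$. For this sample and large $C_1$,
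$$\|\Pi_Uy/x_i-a_i\|\le\|a_i-\Pi_Ua_i\|+\|\Pi_Uw_i\|/C\le\frac{C_1\sqrt\nu}{2\gamma}\le\frac12.$$
Thus $\Pi_Uy\ne0$, and normalizing at most doubles the error. ∎

## Appendix C. False Alarms

*Proof of Lemma 9.* Let $u$ be $A^Tv$ with its heavy entries set to zero. On a false alarm, $\langle v,y\rangle=\langle u,x\rangle+\langle v,\varepsilon\rangle$. Since $\theta\le c$, the Gaussian fourth moment gives
$$\mathbb P[|\langle v,\varepsilon\rangle|>\kappa C]\le3K^2\theta^2/(\kappa C)^4\le\kappa\theta_0.$$
It remains to show that
$$\mathbb P\big[|\langle u,x\rangle|\ge(1-2\kappa)C\big]\le(1-7\kappa)\theta_0.\tag{5}$$

*Case (i).* Here $\|u\|\le K$ and $u$ has at most $Kr^2$ nonzero entries, so $\|u\|_1\le K^2r$. For a constant $L$, write $x=x'+x''$ with
$$x'_i=x_i\mathbf 1_{|x_i|\le L}-\mathbb E\big[x_i\mathbf 1_{|x_i|\le L}\mid S\big].$$
Given $S$, each of $x'$ and $x''$ has centered, pairwise independent entries. The entries of $x'$ are bounded by $2L$ and have variance at most $1$. Those of $x''$ have variance at most $\mathbb E[x_i^4\mid S]/L^2\le2K^4/L^2$. Chebyshev's inequality and Lemma 8 give
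$$\mathbb P\Big[|\langle u,x''\rangle|\ge\frac C4\Big]\le\frac{32K^7\theta}{C^2L^2},\qquad\mathbb P\Big[|\langle u,x'\rangle|\ge\frac C2\Big]\le\frac{16LK^3\theta\,(\eta+K^3\theta r)}{C^3}.$$
We have $\theta r\le c$. Choose $L$ large, and then $\eta$ and $c$ small, so that both bounds are at most $\theta_0/16$. This proves (5) with $\kappa=1/8$.

*Case (ii).* Here $\|u\|\le1$ and $\|u\|_1\le r$. Take $\eta=\kappa=\zeta/14$. By Lemma 8, the left side of (5) is at most
$$\frac{\theta(\eta+\theta r)}{(1-2\kappa)^3}\le\frac{1-13\kappa}{1-6\kappa}\,\theta\le(1-7\kappa)\theta.\qquad∎$$

## Appendix D. Sample Complexity

We use the matrix Chernoff bound (Tropp, 2012, Section 5) in the following form. If $X_j$ are independent positive semidefinite matrices of dimension at most $n$ with $\|X_j\|\le R$, and $u\ge6\|\sum_j\mathbb EX_j\|$, then $\mathbb P[\|\sum_jX_j\|\ge u]\le n\,2^{-u/R}$.

*Proof of Lemma 5.* By A1, B1, B2 and B4,
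$$\mathbb E[yy^T]\preceq2K^3\theta I,\qquad\mathbb E[x_i^2]\le K\theta,\qquad\mathbb E[\mathbf 1_{i\in S}w_iw_i^T]\preceq2K^4\theta^2I\preceq2K^4\theta\nu I.$$
Each is at most one sixth of the bound claimed in (2) or (3).

Replace a summand by zero if its sample has some $|x_i|>\log n$ or $|\varepsilon_l|>\sigma\log n$. This can only decrease the means. Since $p$ is polynomial in $n$, w.h.p. it changes no summand. Because $\sigma^2n\le Kk$, all summands now have norm at most $R=O(k\log^2n)$. Each threshold $u$ is at least $Bp\theta\nu\ge k\log^4n$, so each upper bound fails with probability $n^{-\omega(1)}$.

The lower bound on $\widehat{\mathbb P}[i\in S]$ is a scalar Chernoff bound. A union bound over $i$ finishes the proof. ∎

## Appendix E. A Special Case: Uniform Pair Marginals

Say that a code has *uniform pair marginals* if $|S|=k$ and every two entries have the same joint law as for a uniform $k$-subset with independent signs. Then $\mathbb P[j\in S\mid i\in S]=(k-1)/(n-1)$.

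**Theorem 5.** *Consider the sign model with uniform pair marginals and a known noise level.*

*(a) If $(k-1)(r+1)<n-1$, then the law of $y$ determines $A$ up to the order and signs of its columns.*

*(b) Let $r\ge2$ be a power of two, let $q\ge0$ be an integer, and put $n=r^2(1+q(r+1))$ and $k=r(1+qr)$, so that $(k-1)(r+1)=n-1$. Then $r+1$ dictionaries, with cross inner products at most $1/r$ in absolute value, generate the same data from the same code distribution.*

The experiments of NWH use $n=64$ and $r=2$. For these values, identifiability holds for $k\le21$ and fails at $k=22$.

*Proof of (a).* Gaussian noise can be deconvolved, so we ignore it. Let $a'$ be an atom of another dictionary that generates the same law, and let $u=A^Ta'$. Then $u$ is a unit vector with $R\le r^2$ nonzero entries, and $\langle u,x\rangle\in\{0,\pm1\}$ almost surely.

Let $u_i$ be a nonzero entry of least magnitude. For any possible support $S\ni i$ we have $\mathbb E[\langle u,x\rangle^2\mid S]=\|u_S\|^2>0$. So $|\langle u,x\rangle|=1$ with positive probability given $S$, which forces $\|u_S\|_1\ge1$. Averaging over $S\ni i$, with $\theta'=(k-1)/(n-1)$, gives
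$$1\le(1-\theta')|u_i|+\theta'\|u\|_1\le\frac{1-\theta'}{\sqrt R}+\theta'\sqrt R.$$
Hence $\sqrt R-1\le\theta'(R-1)$. If $R>1$, this gives $\theta'\ge1/(\sqrt R+1)\ge1/(r+1)$, a contradiction. So $a'$ is an atom of $A$ up to sign. ∎

*Proof of (b).* We use the mutually unbiased bases that Wocjan and Beth (2005) build from lines. The codes will be modulated indicators of lines, a finite-field version of the Dirac combs of Donoho and Stark (1989).

Let $\chi(u)=(-1)^{\mathrm{Tr}\,u}$ on the field $\mathbb F_r$. Index the coordinates by $(u,w)\in\mathbb F_r^2$ and the atoms by $(g,f)\in\mathbb F_r^2$. For $s\in\mathbb F_r$ and for $s=\infty$, define
$$a^{s}_{g,f}(u,w)=r^{-1/2}\chi(fu)\mathbf 1[w=su+g],\qquad a^{\infty}_{g,f}(u,w)=r^{-1/2}\chi(fw)\mathbf 1[u=g].$$
These are $r+1$ orthonormal bases with $r$ nonzero entries in each row and column. Nonparallel lines meet once, so the cross inner products are $\pm1/r$.

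Draw $\alpha,\beta,\gamma\in\mathbb F_r$ uniformly. With probability $1/(r+1)$, let $y$ be $\sqrt r$ times the coordinate vector at $(\alpha,\beta)$. Otherwise let $y(u,w)=r^{-1/2}\chi(\gamma uw+\alpha u+\beta w)$. In the first case,
$$\langle y,a^s_{g,f}\rangle=\chi(f\alpha)\mathbf 1[g=\beta+s\alpha],\qquad\langle y,a^\infty_{g,f}\rangle=\chi(f\beta)\mathbf 1[g=\alpha].$$
In the second case, the identity $\chi(\gamma su^2)=\chi(\sqrt{\gamma s}\,u)$ gives
$$\langle y,a^s_{g,f}\rangle=\chi(\beta g)\mathbf 1[f=\gamma g+\alpha+\beta s+\sqrt{\gamma s}],\qquad\langle y,a^\infty_{g,f}\rangle=\chi(\alpha g)\mathbf 1[f=\gamma g+\beta].$$
Multiply $y$ by an independent uniform sign. In every basis, the support is now a uniformly random line of the $(g,f)$-plane. Given that line, the entries are a uniform sign times a uniform character, so they are pairwise independent. Thus the code has the same law in all $r+1$ bases.

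Finally, take $1+q(r+1)$ disjoint copies of the plane. Place independent copies of $y$ on a uniformly random set of $1+qr$ of them, and zero on the rest. Then $|S|=k$ and $\mathbb P[i\in S]=k/n$. For two atoms in the same copy, $\mathbb P[j\in S\mid i\in S]=1/(r+1)$. For atoms in different copies it is $\frac r{r+1}\cdot\frac1r=\frac1{r+1}$. So the pair marginals are uniform. ∎
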